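# Newton directions for the strong Wolfe line search in vector optimization, and the complexity of finite termination

Claude

*Autonomous unpublished manuscript*

## Abstract

Lucambio Pérez and Prudente gave an algorithm that computes step-sizes satisfying the strong Wolfe conditions in vector optimization. We study how fast a method that takes such steps can be on strongly convex problems. The usual vector Newton direction can fail to converge superlinearly, even for two quadratic objectives. We introduce a Newton direction defined by an equilibrium condition. For any ordering cone, it solves quadratic problems in one step and converges quadratically when the Hessians are bounded and Lipschitz continuous. Our main result is that, for every fixed $k$, it is PPAD-hard to find at most $k$ strong Wolfe steps that solve a strongly convex quadratic multiobjective problem to inverse polynomial accuracy. Here the numbers of variables and objectives are part of the input. Under the standard Wolfe conditions, one step computable in polynomial time suffices. For finitely generated cones, we also recover quadratic convergence from convex subproblems alone, with constants that depend on the limit point.

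**Keywords:** Wolfe conditions; Newton's method; vector optimization; PPAD.

**Mathematics Subject Classification:** 90C29, 90C53, 68Q17.

## 1 Introduction

Descent methods for vector optimization decrease all the objectives at each iteration. Much work has gone into giving these methods the guarantees of their scalar models. Examples include the steepest descent [7], Newton [4, 6], conjugate gradient [9, 11] and quasi-Newton [14, 15] methods.

The vector Wolfe conditions of [9] are a basic tool in this program. In [10], Lucambio Pérez and Prudente showed how to compute steps satisfying the strong conditions. By analogy with the scalar case, they recommended the unit trial step for Newton-type methods. The strong conditions are sometimes needed: the vector Dai–Yuan method converges under them and may fail under the standard ones [11].

The known results on fast convergence, however, use other step rules. The Newton methods of [4, 6] use an Armijo search, and the BFGS methods of [14, 15] use the standard Wolfe conditions. The one-step termination of Newton's method on quadratics [1] relies on the full step. These rules allow an objective to pass its minimizer along the line and rise again, which the strong conditions severely restrict.

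In scalar optimization, Newton's method with an exact line search minimizes a strongly convex quadratic in one iteration. We ask what remains of this fact in vector optimization. For strongly convex problems, we prove the following.

1. The Newton direction of [4] can fail to converge superlinearly for every choice of strong Wolfe steps, already for two quadratics in the plane (Proposition 2).
2. For every ordering cone there is another Newton direction with the scalar properties. It terminates in one exact step on quadratics. With bounded Lipschitz Hessians, it eventually takes unit steps and converges quadratically (Theorem 1).
3. Unless every problem in PPAD is solvable in polynomial time, no polynomial-time method solves all quadratic multiobjective problems in a bounded number of strong Wolfe steps (Theorem 2). The method may know all the data and choose both the directions and the step-sizes. Under a stronger complexity assumption, accuracy $\varepsilon$ requires $\Omega(\log\log(1/\varepsilon))$ steps (Corollary 1).
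4. For finitely generated cones, projecting the Newton direction onto a convex set restores quadratic convergence without any nondegeneracy assumption. The constants depend on the limit point (Theorem 3).

The third item is our main result. It bounds the number of iterations from below on problems for which one iteration is enough and no information is hidden. We know of no earlier result of this kind for line search methods.

Some ingredients are borrowed. The direction in the second item is a Lindahl equilibrium of the quadratic model, a notion from the theory of public goods [5], and its existence follows from the classical fixed point argument for equilibria. Two-player games were encoded in market equilibria in [3]. Our reduction starts from the theorem of Chen, Deng and Teng [2]. Its main task is to prevent the early steps from preparing an easy last step. The projection in the fourth item is in the spirit of second-order corrections for the Maratos effect [12].

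Section 2 contains definitions and examines the usual Newton direction. Section 3 presents the new algorithm. Section 4 proves the hardness result, and Section 5 treats the implementation by convex subproblems. Section 6 closes with open questions.

**Notation.** The symbols $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ denote the Euclidean, sum and maximum norms. The unit simplex of $\mathbb R^N$ is $\Delta_N$, and $e_1,\dots,e_N$ are its vertices.

## 2 Preliminaries

Let $K\subset\mathbb R^m$ be a closed, convex, pointed cone with non-empty interior, and write $u\preceq_K v$ when $v-u\in K$. Given $F:\mathbb R^n\to\mathbb R^m$, a point $x$ is *$K$-optimal* if $F(y)\preceq_K F(x)$ implies $F(y)=F(x)$.

Fix a compact set $C\not\ni0$ that generates the dual cone $K^*$, and a vector $e\in K$ with $0<\langle w,e\rangle\le1$ on $C$. In the multiobjective case, $K=\mathbb R^m_+$, $C$ is the canonical basis and $e=(1,\dots,1)$. Put $W:=\operatorname{conv}(C)$ and $F_w:=\langle w,F\rangle$.

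**Assumption A.** $F$ is twice continuously differentiable. There are $0<\mu\le L$ and $M\ge0$ such that, for each $w\in C$, the Hessian $\nabla^2F_w$ is $M$-Lipschitz and has its eigenvalues in $[\mu,L]$.

This assumption holds throughout, and it extends at once to $w\in W$. For quadratic $F$ we take $M=0$. Define

$$f(x,d):=\max_{w\in C}\langle\nabla F_w(x),d\rangle,\qquad \theta(x):=\min_{w\in W}\|\nabla F_w(x)\|.$$

A vector $d$ is a *$K$-descent direction* when $f(x,d)<0$. The number $\theta(x)$ is the norm of the steepest descent direction [7], and $\theta$ is $L$-Lipschitz. If $\theta(x)=0$, then $x$ is the unique minimizer of some $F_w$ with $w\in W$, so $x$ is $K$-optimal.

Fix $0<\rho<1/2$ and $\rho<\sigma<1$. A step-size $\alpha>0$ along a $K$-descent direction satisfies the *strong Wolfe conditions* [9, 10] if

$$F(x+\alpha d)\preceq_K F(x)+\rho\alpha f(x,d)e, \tag{1a}$$

$$|f(x+\alpha d,d)|\le\sigma|f(x,d)|. \tag{1b}$$

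The *standard* conditions replace (1b) by $f(x+\alpha d,d)\ge\sigma f(x,d)$. The step is *exact* if $f(x+\alpha d,d)=0$. Note that (1a) holds whenever $F_w(x+\alpha d)\le F_w(x)+\rho\alpha f(x,d)$ for all $w\in C$.

At a given $x$, write $g_w:=\nabla F_w(x)$ and $H_w:=\nabla^2F_w(x)$, and define

$$h_x(d):=\max_{w\in C}\big(\langle g_w,d\rangle+\langle d,H_wd\rangle\big),\qquad D(x):=\{d: h_x(d)\le0\}.$$

The set $D(x)$ is closed and convex. For quadratic $F$ we have $h_x(d)=f(x+d,d)$. If $d\in D(x)$, then $\mu\|d\|^2\le-\langle g_w,d\rangle$ for all $w\in W$. Hence

$$f(x,d)\le-\mu\|d\|^2\quad\text{and}\quad\|d\|\le\theta(x)/\mu\qquad\text{for all } d\in D(x). \tag{2}$$

The *Newton direction* $s$ of [4, 6] solves the convex problem

$$\tau(x):=\min_{d}\ \max_{w\in C}\big(\langle g_w,d\rangle+\tfrac12\langle d,H_wd\rangle\big). \tag{3}$$

By the optimality conditions, there is a convex combination $\lambda$ of active elements of $C$ such that

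$$g_\lambda+H_\lambda s=0,\qquad \tau(x)=\tfrac12\langle g_\lambda,s\rangle=-\tfrac12\langle s,H_\lambda s\rangle. \tag{4}$$

Since $h_x(s/2)=\tau(x)/2$, it follows that

$$s/2\in D(x),\qquad \|s\|\ge\theta(x)/L. \tag{5}$$

The termination property in the next proposition is known, see [1].

**Proposition 1.** *Let $F$ be quadratic and $\theta(x)>0$. Then $\theta(x+s)=0$, and the unit step along $s$ satisfies the standard Wolfe conditions. The exact step $\alpha$ satisfies $|\tau(x+\alpha s)|\le|\tau(x)|/2$.*

*Proof.* By (4), $\nabla F_\lambda(x+s)=0$, so $\theta(x+s)=0$ and $f(x+s,s)\ge0$. Moreover, $F_w(x+s)-F_w(x)\le\tau(x)\le f(x,s)/2$ for all $w\in C$. This proves the first statement.

By (5), $\alpha\ge1/2$. Every $F_w$ decreases up to the exact step, so

$$F_w(x+\alpha s)\le F_w(x+s/2)\le F_w(x)+\tau(x)/2.$$

The second statement follows from the identity $\tau(z)=\min_y\max_{w\in C}(F_w(y)-F_w(z))$. $\square$

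Under the strong conditions, a linear rate is the best that this direction can guarantee.

**Proposition 2.** *Let $K=\mathbb R^2_+$, $p=(1,0)$, $x^0=(0,1)$, and*

$$F_1(x)=\tfrac12\|x-p\|^2,\qquad F_2(x)=9\|x+p\|^2.$$

*If $\{x^k\}$ is generated by Newton directions and any steps satisfying (1), then the distance from $x^k$ to the set of $K$-optimal points is at least $4^{-k}$.*

*Proof.* The optimal points form the segment $[-p,p]$. Let $x$ be an iterate with $x_2>0$, and put $c:=\lambda_1+18\lambda_2$. By (4), $x+s=(\zeta,0)$ with $c\zeta=\lambda_1-18\lambda_2$.

The inequality $F(x+s)\le F(x^0)$ gives $|\zeta|\le\sqrt2-1<1/2$. So both multipliers are positive, and $c=2\lambda_1/(1+\zeta)\le4$. Both objectives are then active in (3), and $\tau(x)=-c\|s\|^2/2$. Thus

$$\langle\nabla F_1(x),s\rangle=-\frac{c+1}2\|s\|^2,\qquad\langle\nabla F_2(x),s\rangle=-\frac{c+18}2\|s\|^2.$$

Condition (1b) implies $18\alpha-(c+18)/2\le(c+1)/2$, so $\alpha\le3/4$. The second coordinate of the next iterate is $(1-\alpha)x_2\ge x_2/4$. $\square$

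## 3 The equilibrium Newton algorithm

We call $d$ an *equilibrium direction* at $x$ if

$$d\in D(x)\qquad\text{and}\qquad g_\lambda+H_\lambda d=0\ \text{ for some }\lambda\in W. \tag{6}$$

Such a direction satisfies

$$h_x(d)=0,\qquad\|d\|\ge\theta(x)/L. \tag{7}$$

For quadratic $F$, condition (6) says precisely that $f(x+d,d)=0$ and $\theta(x+d)=0$. So, up to scaling, these are the only directions that solve the problem with one exact line search. They do not depend on the choice of $C$. In particular, they do not change when the objectives of a multiobjective problem are rescaled.

To see the connection with [5], regard quadratic objectives as agents and $x$ as a bundle of public goods. The vectors $-\lambda_i\nabla F_i(x+d)$ are personal prices that sum to zero, and each agent's price gives the move $d$ the value zero.

---

**Algorithm 1:** The equilibrium Newton algorithm

**Step 0.** *Initialization.* Choose $x^0\in\mathbb R^n$ and set $k\leftarrow0$.

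**Step 1.** *Stopping criterion.* If $\theta(x^k)=0$, then stop.

**Step 2.** *Search direction.* Compute an equilibrium direction $d^k$ at $x^k$.

**Step 3.** *Line search.* If the unit step satisfies (1), set $\alpha_k=1$. Otherwise, take any $\alpha_k$ satisfying (1).

**Step 4.** *Update.* Set $x^{k+1}=x^k+\alpha_kd^k$ and $k\leftarrow k+1$, and go to Step 1.

---

When $C$ is finite, the line search of [10] can be used at Step 3. The next two lemmas show that Algorithm 1 is well defined.

**Lemma 1.** *An equilibrium direction exists at every $x$.*

*Proof.* For $\lambda\in W$, put $d(\lambda):=-H_\lambda^{-1}g_\lambda$. Define $Z(\lambda)\in\mathbb R^m$ by

$$\langle w,Z(\lambda)\rangle=\langle g_w,d(\lambda)\rangle+\langle d(\lambda),H_wd(\lambda)\rangle\qquad\text{for all }w\in\mathbb R^m.$$

The map $Z$ is continuous, and $\langle\lambda,Z(\lambda)\rangle=0$. By Brouwer's theorem, some $\lambda\in W$ equals the projection of $\lambda+Z(\lambda)$ onto $W$. Then $\langle w-\lambda,Z(\lambda)\rangle\le0$ for all $w\in W$, which means that $d(\lambda)\in D(x)$. $\square$

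Put $\beta:=\min\{1,\,2\sigma,\,3(1-2\rho)\}$.

**Lemma 2.** *Let $d\ne0$ and $h_x(d)=0$. Then $d$ is a $K$-descent direction, and some step-size satisfies (1). If $M\theta(x)\le\beta\mu^2$, then the unit step satisfies (1).*

*Proof.* Descent follows from (2). The function $\alpha\mapsto f(x+\alpha d,d)$ is continuous and increases to $+\infty$. As in [11, Proposition 2.3], integration shows that the point where it equals $\sigma f(x,d)$ satisfies (1).

Now let $M\theta(x)\le\beta\mu^2$. By (2), $M\|d\|\le\beta\mu$. Since $h_x(d)=0$, Taylor's theorem gives

$$|f(x+d,d)|\le\tfrac M2\|d\|^3\le\sigma\mu\|d\|^2\le\sigma|f(x,d)|.$$

Similarly, for each $w\in C$,

$$F_w(x+d)-F_w(x)\le\tfrac12\langle g_w,d\rangle+\tfrac M6\|d\|^3\le\tfrac12f(x,d)+(\tfrac12-\rho)\mu\|d\|^2\le\rho f(x,d).\qquad\square$$

We state the global convergence result in a form that will also serve in Section 5.

**Lemma 3.** *Suppose that Step 2 supplies any directions with $h_{x^k}(d^k)=0$ and $\|d^k\|\ge\theta(x^k)/(2L)$, and that the algorithm does not stop. Then $\{x^k\}$ converges to a point $x^*$ with $\theta(x^*)=0$. Moreover, $F(x^*)\preceq_KF(x^k)$ for all $k$, and $\alpha_k=1$ for all large $k$.*

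*Proof.* By (1b), $(1-\sigma)|f(x^k,d^k)|\le\alpha_kL\|d^k\|^2$. With (2), this gives $\alpha_k\ge(1-\sigma)\mu/L$.

Fix $w\in C$. By (1a) and (2), each iteration decreases $F_w$ by at least a fixed positive multiple of $\|d^k\|^2$. Since $F_w$ is strongly convex, $\{x^k\}$ is bounded and $d^k\to0$. Hence $\theta(x^k)\to0$, and Lemma 2 gives $\alpha_k=1$ for large $k$.

Let $x^*$ be an accumulation point. Then $\theta(x^*)=0$, and $F(x^*)\preceq_KF(x^k)$ for all $k$. Take $\lambda\in W$ with $\nabla F_\lambda(x^*)=0$. The values $F_\lambda(x^k)$ decrease to the minimum value $F_\lambda(x^*)$, so $x^k\to x^*$ by strong convexity. $\square$

**Theorem 1.** *Let Assumption A hold, with $K$ arbitrary.*

1. *If $F$ is quadratic, then Algorithm 1 stops at a $K$-optimal point after at most one step, and this step is exact.*
2. *In general, Algorithm 1 stops at or converges to a $K$-optimal point $x^*$. From the first iteration with $M\theta(x^k)\le\beta\mu^2$ onward, $\alpha_k=1$ and*

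$$\theta(x^{k+1})\le\frac{M}{2\mu^2}\theta(x^k)^2,\qquad\|x^{k+1}-x^*\|\le\frac{ML^2}{\mu^3}\|x^k-x^*\|^2. \tag{8}$$

*Proof.* Convergence follows from (7) and Lemma 3. Suppose that $M\theta(x^k)\le\beta\mu^2$. Lemma 2 gives $\alpha_k=1$. With $\lambda$ as in (6), we obtain from (2) that

$$\theta(x^{k+1})\le\|\nabla F_\lambda(x^k+d^k)\|\le\tfrac M2\|d^k\|^2\le\frac M{2\mu^2}\theta(x^k)^2\le\tfrac12\theta(x^k).$$

For $M=0$, this and (7) prove item 1. In general, the same estimates hold at all later iterations. Therefore

$$\|x^{k+1}-x^*\|\le\sum_{j>k}\theta(x^j)/\mu\le2\theta(x^{k+1})/\mu.$$

Since $\theta(x^k)\le L\|x^k-x^*\|$, we obtain (8). $\square$

## 4 The complexity of finite termination

Lemma 1 uses a fixed point theorem. One might hope to avoid it by allowing several line searches in place of one. For $k\ge1$, consider the following problem, with $K=\mathbb R^m_+$.

**Problem $\mathrm T_k$.** The input consists of $m$ strongly convex quadratics on $\mathbb R^n$ with rational coefficients, and an integer $1/\varepsilon$ written in unary. Find rational points $0=x^0,x^1,\dots,x^j$, with $j\le k$, such that

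- each $x^{i+1}-x^i$ is a $K$-descent direction at $x^i$ whose unit step satisfies (1);
- $\theta(x^j)\le\varepsilon$.

The step-sizes are absorbed into the directions, so this formulation covers every strong Wolfe line search.

Problem $\mathrm T_k$ always has a solution with $j\le1$. Indeed, if $\theta(0)>\varepsilon$, an equilibrium step satisfies the inequalities in (1) with margins of order at least $\mu\varepsilon^2/L^2$. It can therefore be rounded to polynomially many bits. The same margins occur in Proposition 1. Hence, with the standard Wolfe conditions in place of (1), the problem is solved in polynomial time by approximating the solution of the convex problem (3).

### 4.1 A hard class of games

The class PPAD [13] consists of search problems whose solvability follows from a directed path argument. It contains the computation of approximate Brouwer fixed points. We use the following theorem of Chen, Deng and Teng [2]. For each constant $c>0$, it is PPAD-hard to find, in a rational bimatrix game $A,B\in[0,1]^{r\times r}$, mixed strategies from which neither player can gain more than $r^{-c}$ by deviating.

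For an $N\times N$ matrix $R$ with rows $R_i$, and for $\pi\in\Delta_N$, define

$$\operatorname{reg}(\pi):=\max_j\langle R_j,\pi\rangle-\sum_i\pi_i\langle R_i,\pi\rangle.$$

The next lemma is the standard symmetrization of a game.

**Lemma 4.** *Given a rational matrix $R\in[0,1/N]^{N\times N}$ with zero diagonal, it is PPAD-hard to find $\pi\in\Delta_N$ with $\operatorname{reg}(\pi)\le N^{-2}$.*

*Proof.* Add $2$ to all entries of $A$ and $B$. Put $N=2r$ and $R=S/(3N)$, where

$$S=\begin{pmatrix}0&A\\B^T&0\end{pmatrix}.$$

A solution $\pi=(u,v)$ has regret at most $3/N$ for $S$. If $\|u\|_1<1/4$, the payoffs in the first block exceed $3/2$ and those in the second are below $3/4$. The regret would then exceed $9/16$. The same holds for $v$.

So, for large $N$, we have $\|u\|_1\|v\|_1\ge3/16$. At the strategies $u/\|u\|_1$ and $v/\|v\|_1$, each player can gain at most $3/(N\|u\|_1\|v\|_1)\le16/N\le r^{-1/2}$. $\square$

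Fix such a matrix $R$. We may assume that $N$ exceeds any given absolute constant. In this section, the constants in $O(\cdot)$ are absolute. In particular, they do not depend on $N$ or $k$.

### 4.2 The construction

A scalar variable $a$ will measure progress. We place copies of the game along the $a$-axis, on $k$ increasingly fine grids. A step that is long for one of these grids, and ends very close to optimality, will have to solve the nearest copy on that grid.

Define

$$\delta_0:=1,\qquad\delta_1:=N^{-3},\qquad\delta_{\ell+1}:=\delta_\ell^{17}\quad(\ell\ge1).$$

For $\ell=1,\dots,k$, introduce one *cell* $c$ of *level* $\ell$ for each point

$$a_c\in\{0,\ \delta_\ell^5,\ 2\delta_\ell^5,\ \dots,\ 3\},$$

and put $\delta_c:=\delta_\ell$. There are at most $4\delta_\ell^{-5}$ cells of level $\ell$, so

$$\sum_c\delta_c^6\le8\delta_1\le1/16. \tag{9}$$

The variables are $x=(a,(z_c)_c)$, with $a\in\mathbb R$ and $z_c\in\mathbb R^N$. For each cell $c$ and each $i=1,\dots,N$, put

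$$\xi_{c,i}(x):=z_c-\delta_c^4e_i+(a-a_c)R_i,\qquad p_{c,i}(x):=\tfrac12\|\xi_{c,i}(x)\|^2.$$

Let $\mathcal Q$ be the family of the following convex functions:

$$P_\pi(x):=\tfrac12(a-1)^2+\sum_c\delta_c^6\sum_i\pi_{c,i}\,p_{c,i}(x),\qquad\pi=(\pi_c)_c,\quad\pi_c\in\Delta_N, \tag{10a}$$

$$r^\pm_{c,j}(x):=\pm z_{c,j}-a,\qquad j=1,\dots,N, \tag{10b}$$

$$b_c(x):=\tfrac12\delta_c^{-4}\|z_c\|^2-a. \tag{10c}$$

The functions (10b) force every step to advance $a$. The functions (10c) keep $z_c$ so small that earlier steps cannot bias the game in cell $c$. The family (10a) is infinite, and Section 4.4 replaces it by a short list of objectives.

Let $\Omega:=\{x:q(x)\le q(0)\text{ for all }q\in\mathcal Q\}$. Since $\|R_i\|_1\le1$, we have $p_{c,i}(0)\le8$. On $\Omega$, (10b) gives $a\ge0$, while (9) and (10a) give $(a-1)^2\le2$. Using (10c) as well, we obtain

$$0\le a\le3,\qquad\|z_c\|\le3\delta_c^2,\qquad\|\xi_{c,i}\|_1\le4,\qquad|\partial_aP_\pi|\le3\qquad\text{on }\Omega. \tag{11}$$

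Let $\Pi_\ell$ be the projection that keeps $a$ and the blocks $z_c$ of level at most $\ell$, and sets the other blocks to zero. Define

$$\theta_\ell(x):=\min\{\|\Pi_\ell\nabla q(x)\|_1:\ q\in\operatorname{conv}(\mathcal Q)\},\qquad\ell=0,\dots,k.$$

Since $R_{ii}=0$ and $a_c\ge0$, every $q\in\mathcal Q$ satisfies $\partial_aq(0)\le-1$. Hence

$$\theta_0(0)\ge1. \tag{12}$$

### 4.3 Analysis of one step

The following lemma is the core of the reduction.

**Lemma 5.** *Let $1\le\ell\le k$ and $\delta:=\delta_\ell$. Suppose that $x,y\in\Omega$ satisfy*

$$\langle\nabla q(y),y-x\rangle\le\delta^{13}\quad\text{for all }q\in\mathcal Q, \tag{13}$$

$$\theta_{\ell-1}(x)\ge\delta_{\ell-1}^{12},\qquad\theta_\ell(y)<\delta^{12}. \tag{14}$$

*Then there are a cell $c$ of level $\ell$ and a vector $\pi_c\in\Delta_N$ such that $\operatorname{reg}(\pi_c)=O(\delta)$ and the block $z_c$ of $y$ satisfies $\|\delta^{-4}z_c-\pi_c\|_1=O(\delta)$.*

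*Proof.* Write $y=(a,(z_c)_c)$, and denote the components of $y-x$ by $u_a$ and $u_c$. Since $P_\pi$ is affine in $\pi$, the minimum defining $\theta_\ell(y)$ is attained by a convex combination

$$\bar q=\lambda_0P_\pi+\sum_q\lambda_q\,q,$$

where $q$ runs over the functions (10b) and (10c). We divide the argument into four parts.

*(i) The step is long.* Differentiating (10) and using (9), we see that $\Pi_{\ell-1}\nabla\bar q$ is Lipschitz from the maximum norm to the sum norm, with constant $2N\delta_{\ell-1}^{-4}$. Note that, for a cell of level at least $\ell$, the function $\Pi_{\ell-1}\nabla b_c$ is constant. Thus (14) gives

$$\|y-x\|_\infty\ge\frac{\delta_{\ell-1}^{12}-\delta^{12}}{2N\delta_{\ell-1}^{-4}}\ge\frac{\delta_{\ell-1}^{16}}{4N}\ge2\delta.$$

Applied to (10b), inequality (13) gives $\|u_c\|_\infty\le u_a+\delta^{13}$ for every cell. In particular, $u_a\ge-\delta^{13}$. If $u_a<\delta$, it would follow that $\|y-x\|_\infty<2\delta$. Hence

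$$u_a\ge\delta. \tag{15}$$

*(ii) Functions with a clearly negative slope have small weight.* For any function $q$, put

$$S(q):=\langle\nabla q(y),\Pi_\ell(y-x)\rangle.$$

We claim that

$$S(q)\le\delta^{12}\quad\text{for all }q\in\mathcal Q. \tag{16}$$

For the functions (10b) and (10c) of level at most $\ell$, this follows from (13). For those of higher level, $S(q)=-u_a<0$. For a function (10a), $S(q)$ differs from the left side of (13) only through the blocks of level above $\ell$. By (9) and (11), the difference is at most $\frac1{16}\cdot4\cdot6\delta_{\ell+1}^2\le2\delta^{34}$. This proves (16).

By (11) and (14), $S(\bar q)\ge-3\delta^{12}$. Therefore

$$\lambda_0\big(\delta^{12}-S(P_\pi)\big)+\sum_q\lambda_q\big(\delta^{12}-S(q)\big)\le4\delta^{12}, \tag{17}$$

and all the terms on the left are nonnegative. Also, $\partial_a\bar q(y)=\lambda_0\partial_aP_\pi(y)-(1-\lambda_0)$ has absolute value below $\delta^{12}$. With (11), this yields $\lambda_0\ge1/5$.

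*(iii) The nearest cell stores its multiplier.* Choose a cell $c$ of level $\ell$ with $|a-a_c|\le\delta^5$. By (11), $\|u_c\|\le6\delta^2$. With (15), this gives

$$S(r^\pm_{c,j})\le6\delta^2-\delta\le-\delta/2.$$

By (17), the functions $r^\pm_{c,j}$ of this cell have total weight at most $8\delta^{11}$.

Let $\lambda_b$ be the weight of $b_c$. The $z_c$-block of $\nabla\bar q(y)$ has sum norm below $\delta^{12}$, so

$$\Big\|\lambda_0\delta^6\Big(z_c-\delta^4\pi_c+(a-a_c)\sum_i\pi_{c,i}R_i\Big)+\lambda_b\delta^{-4}z_c\Big\|_1\le9\delta^{11}.$$

Dividing by $\lambda_0\delta^6$, we get

$$\|(1+\chi)z_c-\delta^4\pi_c\|_1=O(\delta^5),\qquad\chi:=\frac{\lambda_b}{\lambda_0\delta^{10}}\ge0. \tag{18}$$

In particular, $\|z_c\|_1\le2\delta^4$. It follows that

$$S(b_c)=\delta^{-4}\langle z_c,u_c\rangle-u_a\le12\delta^2-\delta\le-\delta/2.$$

A second use of (17) gives $\lambda_b\le8\delta^{11}$, so $\chi\le40\delta$. Then (18) becomes

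$$\|z_c-\delta^4\pi_c\|_1=O(\delta^5). \tag{19}$$

*(iv) The multiplier solves the game.* By (19), $\xi_{c,i}(y)=\delta^4(\pi_c-e_i)+O(\delta^5)$ in the sum norm. Using $R_{ii}=0$ and $\|u_c\|\le6\delta^2\le6\delta u_a$, we find

$$S(p_{c,i})=\langle\xi_{c,i}(y),u_c+u_aR_i\rangle=\delta^4u_a\big(\langle R_i,\pi_c\rangle+O(\delta)\big).$$

Let $j$ maximize $\langle R_j,\pi_c\rangle$, and let $\pi'$ be obtained from $\pi$ by replacing $\pi_c$ with $e_j$. By (16) and (17),

$$\delta^{10}u_a\big(\operatorname{reg}(\pi_c)+O(\delta)\big)=S(P_{\pi'})-S(P_\pi)\le\delta^{12}-S(P_\pi)\le20\delta^{12}.$$

Together with (15), this gives $\operatorname{reg}(\pi_c)=O(\delta)$. $\square$

### 4.4 The hardness theorem

We can now prove the main result.

**Theorem 2.** *For every fixed $k\ge1$, and all $0<\rho<1/2$ and $\rho<\sigma<1$, Problem $\mathrm T_k$ is PPAD-hard. This remains true on instances where $L/\mu$ is bounded by a polynomial in the input size.*

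*Proof.* In this proof, $\delta:=\delta_k$.

*The instance.* Add a scalar variable $t_c$ for each cell, and write $X=(x,(t_c)_c)$. The dimension of $X$ is at most $\delta^{-6}$. Let $\mathcal G$ consist of the functions (10b) and (10c), together with

$$G_0:=\tfrac12(a-1)^2+\sum_c\delta_c^6t_c,\qquad G_{c,i}:=p_{c,i}-t_c,\qquad G_*:=-\delta^{14}a.$$

These functions generate (10a), because

$$P_\pi=G_0+\sum_c\delta_c^6\sum_i\pi_{c,i}G_{c,i}. \tag{20}$$

The objectives of the instance are

$$G(X)+\tfrac12\delta^{40}\|X\|^2,\qquad G\in\mathcal G,$$

and the tolerance is $\varepsilon:=\delta^{30}$. The Hessians have their eigenvalues in $[\delta^{40},2\delta^{-4}]$. The instance can be written in time polynomial in the size of $R$ and in

$$1/\varepsilon=N^{90\cdot17^{k-1}}. \tag{21}$$

Let $0=X^0,\dots,X^k$ be a solution of $\mathrm T_k$, with the last point repeated if fewer than $k$ steps were taken. Let $x^j$ be the $x$-part of $X^j$.

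*The iterates are bounded.* By (1a) and $X^0=0$, we have $G(X^j)\le G(0)$ for all $G\in\mathcal G$. By (20), $x^j\in\Omega$. The inequalities for $G_{c,i}$ give $t_c\ge-8$. The inequality for $G_0$ and (9) then give $\delta_c^6t_c\le1$. Hence $\|X^j\|_\infty\le\delta^{-6}$ and $\|X^j\|\le\delta^{-9}$.

*The steps satisfy (13).* Let $d=X^{j+1}-X^j$ be nonzero. All the objectives have negative slope along $d$ at $X^j$. So $|f(X^j,d)|$ is at most the absolute slope of the objective built from $G_*$, which is at most $3\delta^{14}+2\delta^{22}$. By (1b),

$$\langle\nabla G(X^{j+1}),d\rangle\le3\delta^{14}+4\delta^{22}\le\tfrac12\delta^{13}\qquad\text{for all }G\in\mathcal G.$$

This is also true when $d=0$. By (9) and (20), every pair $(x^j,x^{j+1})$ satisfies (13) for every level $\ell\le k$.

*The last point satisfies $\theta_k(x^k)<\delta^{12}$.* Suppose otherwise. Since $\Pi_k$ is the identity, the minimax theorem provides $v$ with $\|v\|_\infty\le1$ and

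$$\langle\nabla q(x^k),v\rangle\le-\delta^{12}\qquad\text{for all }q\in\mathcal Q.$$

By (10b), the $a$-component of $v$ is at least $\delta^{12}$. Extend $v$ to a vector $V$ whose $t_c$-component is

$$\max_i\langle\nabla p_{c,i}(x^k),v\rangle+\tfrac12\delta^{12}.$$

By (11), $\|V\|_\infty\le9$, so $\|V\|\le9\delta^{-3}$.

We now bound the slopes along $V$ at $X^k$. Each $G_{c,i}$ has slope at most $-\delta^{12}/2$. The slope of $G_0$ is

$$\max_\pi\langle\nabla P_\pi(x^k),v\rangle+\tfrac12\delta^{12}\sum_c\delta_c^6\le-\tfrac12\delta^{12}.$$

The slope of $G_*$ is at most $-\delta^{26}$. Thus every member of $\mathcal G$ has slope at most $-\delta^{26}$, and every convex combination of their gradients has norm at least $\delta^{29}/9$. The added quadratic term changes each gradient by at most $\delta^{31}$. So

$$\theta(X^k)\ge\delta^{29}/9-\delta^{31}>\varepsilon,$$

which is a contradiction.

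*Recovering a solution of the game.* Let $\ell$ be the first index with $\theta_\ell(x^\ell)<\delta_\ell^{12}$. Such an index exists by the previous part, and $\ell\ge1$ by (12). Lemma 5 applies to $x^{\ell-1}$ and $x^\ell$.

For the cell $c$ that it provides, normalize the positive part of $z_c$ to obtain $\hat\pi\in\Delta_N$. Then $\|\hat\pi-\pi_c\|_1=O(\delta_\ell)$, and hence

$$\operatorname{reg}(\hat\pi)=O(\delta_\ell)=O(N^{-3})\le N^{-2}.$$

We find such a vector in polynomial time by testing all iterates and all cells. Lemma 4 completes the proof. $\square$

The estimates above are uniform in $k$, so we may let $k$ grow with $N$.

**Corollary 1.** *Assume that some problem in PPAD cannot be solved in quasi-polynomial time. Then no algorithm that runs in time polynomial in the input size and $1/\varepsilon$ reaches $\theta\le\varepsilon$ within $\frac15\log_2\log_2(1/\varepsilon)$ strong Wolfe steps, for all strongly convex quadratic multiobjective problems and all $\varepsilon$ below a fixed threshold.*

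*Proof.* Take $k=\lceil2\log_2\log_2N\rceil$ in the construction. By (21), $1/\varepsilon$ is quasi-polynomial in $N$. For large $N$,

$$\log_2\log_2(1/\varepsilon)\le6.5+4.1(k-1)+k/2\le5k.$$

Such an algorithm would therefore solve this instance of $\mathrm T_k$, and hence the game, in quasi-polynomial time. $\square$

## 5 Implementation by convex subproblems

Theorem 2 leaves room for a tractable direction with a fast asymptotic rate. Let $s$ be the Newton direction at $x$, and define the *projected Newton direction* by

$$d:=\operatorname*{arg\,min}\{\|u-s\|:\ u\in D(x)\}. \tag{22}$$

When $C$ is finite, both (3) and (22) are convex programs with finitely many quadratic constraints. Problem (22) needs no further evaluations of $F$ or its derivatives.

We will use Hoffman's bound [8]: for every matrix $A$ there is a constant $\kappa$ such that the distance from any $u$ to $\{v:Av\le0\}$ is at most $\kappa\|\max\{Au,0\}\|$.

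**Theorem 3.** *Let Assumption A hold, and let $C$ be finite. If Step 2 of Algorithm 1 uses (22), then the algorithm is well defined. Either it stops at a $K$-optimal point, or it takes $\alpha_k=1$ for all large $k$ and converges Q-quadratically to a $K$-optimal point $x^*$. The constant in the quadratic estimate may depend on $F$ and $x^*$.*

*Proof.* By (5), $\|d-s\|\le\|s\|/2$, so $\|d\|\ge\theta(x)/(2L)$. By (4), $h_x(s)\ge0$. If $h_x(d)<0$, then $d$ would be interior to $D(x)$, which would force $d=s$. Hence $h_x(d)=0$. Lemmas 2 and 3 now give every assertion except the rate.

Suppose that the sequence is infinite. Let $x=x^k$ with $k$ large, and put

$$p:=x^*-x,\qquad r:=\|p\|,\qquad g^*_w:=\nabla F_w(x^*).$$

Below, the constants in $O(\cdot)$ do not depend on $k$. We have $\theta(x)\le Lr$, so $\|s\|=O(r)$ by (2) and (5). Moreover,

$$g^*_w=g_w+H_wp+O(r^2)\qquad\text{for all }w\in W. \tag{23}$$

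We first show that $s=p+O(r^2)$. Since $F_w(x)\ge F_w(x^*)$, we have $\langle g_w^*,p\rangle\le Lr^2/2$. Hoffman's bound provides $p'=p+O(r^2)$ with

$$\langle g^*_w,p'\rangle\le0\qquad\text{for all }w\in C. \tag{24}$$

Let $I\subset C$ be the active set in (3). For $w\in I$, (4) and (23) give

$$\langle g_w^*,s\rangle=\tau(x)-\tfrac12\langle s,H_ws\rangle+O(r^2)=O(r^2).$$

There are only finitely many possible sets $I$. So Hoffman's bound also provides $s'=s+O(r^2)$ with $\langle g_w^*,s'\rangle=0$ for all $w\in I$.

The multiplier $\lambda$ in (4) belongs to $\operatorname{conv}(I)$. Hence $\langle g_\lambda^*,p'-s'\rangle\le0$. On the other hand, (4) and (23) give $g_\lambda^*=H_\lambda(p'-s')+O(r^2)$. Therefore

$$\mu\|p'-s'\|^2\le O(r^2)\|p'-s'\|,$$

which proves that $s=p+O(r^2)$.

Next we find a point of $D(x)$ near $s$. Let $T>0$ be a constant, and take $k$ so large that $Tr<1$ and $\|p'\|\ge r/2$. Put $u:=(1-Tr)p'$. By (23) and (24), for each $w\in C$,

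$$\frac{\langle g_w,u\rangle+\langle u,H_wu\rangle}{1-Tr}=\langle g_w+H_wp',p'\rangle-Tr\langle p',H_wp'\rangle\le O(r^3)-\tfrac14T\mu r^3.$$

The constant in $O(r^3)$ does not depend on $T$. For a large enough fixed $T$, we therefore have $u\in D(x)$. Then $\|d-s\|\le\|u-s\|=O(r^2)$, and

$$\|x^{k+1}-x^*\|=\|d-p\|=O(r^2).\qquad\square$$

## 6 Final remarks

For strongly convex quadratic multiobjective problems, the standard and strong Wolfe conditions lead to different complexities. Under the standard conditions, one polynomial-time step solves the problem. Under the strong conditions, one step still suffices, but finding any bounded number of steps that do so is PPAD-hard.

Proposition 2 also shows that the strong Wolfe search of [10] can destroy the fast convergence of the usual Newton direction. For finitely generated cones, the projection (22) restores it. We have not tested this modification numerically.

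Our hard instances have many objectives, and their condition numbers grow with their size. We make no hardness claim when either quantity is bounded.

Two questions remain open. The first concerns the number of steps that a polynomial-time method needs on quadratics. Corollary 1 gives a conditional lower bound of order $\log\log(1/\varepsilon)$. By (2), (4), (5) and Proposition 1, Newton's direction with exact steps needs $O(1+\log(L\theta(x^0)/(\mu\varepsilon)))$ iterations when $\theta(x^0)>\varepsilon$. The true order is unknown. The second question is whether convex subproblems suffice for superlinear convergence under the strong Wolfe conditions when the cone is not finitely generated.

## References

[1] CHEN, J., JIANG, X., TANG, L., AND YANG, X. On the convergence of Newton-type proximal gradient method for multiobjective optimization problems. arXiv:2308.10140, 2023.

[2] CHEN, X., DENG, X., AND TENG, S.-H. Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM* 56, 3 (2009), Article 14.

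[3] CODENOTTI, B., SABERI, A., VARADARAJAN, K., AND YE, Y. Leontief economies encode nonzero sum two-player games. In *Proceedings of the 17th ACM-SIAM Symposium on Discrete Algorithms* (2006), pp. 659–667.

[4] FLIEGE, J., GRAÑA DRUMMOND, L. M., AND SVAITER, B. F. Newton's method for multiobjective optimization. *SIAM Journal on Optimization* 20, 2 (2009), 602–626.

[5] FOLEY, D. K. Lindahl's solution and the core of an economy with public goods. *Econometrica* 38, 1 (1970), 66–72.

[6] GRAÑA DRUMMOND, L. M., RAUPP, F. M. P., AND SVAITER, B. F. A quadratically convergent Newton method for vector optimization. *Optimization* 63, 5 (2014), 661–677.

[7] GRAÑA DRUMMOND, L. M., AND SVAITER, B. F. A steepest descent method for vector optimization. *Journal of Computational and Applied Mathematics* 175, 2 (2005), 395–414.

[8] HOFFMAN, A. J. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49, 4 (1952), 263–265.

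[9] LUCAMBIO PÉREZ, L. R., AND PRUDENTE, L. F. Nonlinear conjugate gradient methods for vector optimization. *SIAM Journal on Optimization* 28, 3 (2018), 2690–2720.

[10] LUCAMBIO PÉREZ, L. R., AND PRUDENTE, L. F. A Wolfe line search algorithm for vector optimization. *ACM Transactions on Mathematical Software* 45, 4 (2019).

[11] LUCAMBIO PÉREZ, L. R., AND PRUDENTE, L. F. On the Fletcher–Reeves and Dai–Yuan conjugate gradient methods for vector optimization. arXiv:2611.37617, 2026.

[12] NOCEDAL, J., AND WRIGHT, S. J. *Numerical Optimization*, 2nd ed. Springer, 2006.

[13] PAPADIMITRIOU, C. H. On the complexity of the parity argument and other inefficient proofs of existence. *Journal of Computer and System Sciences* 48, 3 (1994), 498–532.

[14] PRUDENTE, L. F., AND SOUZA, D. R. A quasi-Newton method with Wolfe line searches for multiobjective optimization. *Journal of Optimization Theory and Applications* 194 (2022), 1107–1140.

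[15] PRUDENTE, L. F., AND SOUZA, D. R. Global convergence of a BFGS-type algorithm for nonconvex multiobjective optimization problems. arXiv:2307.08429, 2023.
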